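# Lower bounds for direct augmenting path algorithms for the minimum cost network flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The excess scaling algorithm of Goldfarb and Jin solves a minimum cost flow problem with nonnegative costs, $n$ nodes, $m$ arcs and total supply $B$ by $O(mL)$ augmentations, where $L=\log(B/m)$. It neither transforms the network nor rounds the data. We ask whether an algorithm of the same kind can use fewer augmentations. Call an algorithm *direct* if it augments along one shortest residual path to the sink at a time, never creates a deficit, and learns the costs only from shortest path computations. We allow parallel arcs and assume that $n\le m\le n^2$ and $L\ge2$. We prove that every deterministic direct algorithm needs $\Omega(m\min\{L,m^{1/5}\})$ augmentations in the worst case. Hence the Goldfarb–Jin bound is optimal for these algorithms when $L\le m^{1/5}$. Randomized direct algorithms need $\Omega(m\min\{L/\log L,\sqrt n\})$ augmentations in expectation. In particular, no direct algorithm matches the $O(m\log n)$ augmentations that Orlin's algorithm makes on a transformed network.

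*Keywords:* Lower bound; Excess scaling algorithm; Minimum cost network flow problem

## 1. Introduction

This paper concerns the number of augmentations needed to solve the *minimum cost network flow* problem when the network may not be altered. Let $G=(V,E)$ be a directed graph with a source $s$ and a sink $t$. Parallel and oppositely directed arcs are allowed, and our examples use them. Each arc $a$ has a cost $c(a)\ge0$ and a capacity $u(a)$, which is a positive integer or infinite. Put $b(s)=B$, $b(t)=-B$ and $b(v)=0$ at the other nodes, where $B$ is a positive integer. The problem is

$$\text{Minimize}\quad\sum_{a\in E}c(a)f(a)$$

$$\text{subject to}\quad\sum_{a\text{ leaves }v}f(a)-\sum_{a\text{ enters }v}f(a)=b(v),\quad\forall v\in V,$$

$$0\le f(a)\le u(a),\quad\forall a\in E.$$

Worst cases are taken over feasible problems with at most $n$ nodes, at most $m$ arcs and supply at most $B$. We assume that $2\le n\le m\le n^2$ and $B\ge4m$, and we write $L=\log_2(B/m)$.

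The successive shortest path algorithm (see [1]) sends flow all the way from $s$ to $t$ in every augmentation. Zadeh [9] showed that it can need exponentially many augmentations. Edmonds and Karp [4] obtained a polynomial bound by scaling the capacities. Orlin [6] obtained the bound $O(m\log n)$ after replacing each capacitated arc by a new node and two uncapacitated arcs. Goldfarb and Jin [5] showed that a polynomial bound requires neither device. Their algorithm keeps the given network and data, leaves the flow that does not fit through an arc behind as *arc excess*, and makes $O(mL)$ augmentations.

Their algorithm has particular rules for the scaling factor and for the excess left behind. We ask whether other rules could remove the factor $L$. To cover all such rules, we call an algorithm *direct* if it has the following three properties, which are made precise in Section 2.

1. Each augmentation follows one shortest path to $t$ in the whole residual network. The amounts pushed on its arcs are arbitrary.
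2. No node other than $t$ ever has a deficit.
3. The algorithm knows the graph, the capacities and the supply, but it learns the costs only from shortest path computations in the current residual network.

We prove that every deterministic direct algorithm needs $\Omega(m\min\{L,m^{1/5}\})$ augmentations (Theorem 1). Thus, when $L\le m^{1/5}$, no deterministic direct algorithm improves on the Goldfarb–Jin bound by more than a constant factor. For large $m$, this range includes all polynomially bounded supplies. For randomized direct algorithms we prove the bound $\Omega(m\min\{L/\log L,\sqrt n\})$ (Theorem 2). Property 3 cannot be dropped, since $m$ augmentations always suffice when the costs are known (Theorem 3).

Theorem 2 also bears on strongly polynomial algorithms. A bound for a direct algorithm that does not depend on $B$ must be $\Omega(m\sqrt n)$, which exceeds Orlin's by a polynomial factor. Goldfarb and Jin state, without giving details, that their algorithm has a strongly polynomial variant with Orlin's running time. We do not refute this, but a variant that makes $O(m\log n)$ augmentations cannot be direct.

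The closest earlier lower bounds that we know are Zadeh's and its smoothed counterpart by Brunsch et al. [2]. They do not apply once excess may be left along the path, and we know of no earlier bound for direct algorithms beyond the trivial $\Omega(m)$. Our first proof cuts off the branch in which the algorithm has invested more work, an idea familiar from on-line search (e.g., see [7]). Our second uses Yao's averaging argument [8]. Neither restricts general algorithms, which solve problems with polynomially bounded integer data in almost-linear [3] and even near-linear [10] time.

## 2. Preliminaries

A *pseudoflow* is a function $f$ on $E$ with $0\le f\le u$. Its *imbalance* $e_f(v)$ at node $v$ is $b(v)$ plus the flow entering $v$ minus the flow leaving $v$. In the terms of [5], this is the node excess together with all arc excess held at $v$.

The *residual graph* $G_f$ contains $a=(v,w)$, with cost $c(a)$, if $f(a)<u(a)$. It contains the reverse of $a$, with cost $-c(a)$, if $f(a)>0$. An arc is *free* if both conditions hold. We call $f$ *proper* if $G_f$ has no negative cycle and $e_f(v)\ge0$ for all $v\ne t$. For proper $f$, let $d_f(v)$ be the distance from $v$ to $t$ in $G_f$. All paths are simple.

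An *augmentation* chooses a shortest path $P$ in $G_f$ from some node to $t$. It then changes the flow on the arcs that $P$ traverses, and on any free arcs, in any way that gives a pseudoflow with no deficit outside $t$. We include the free arcs because they are the arcs that strongly polynomial algorithms contract.

The *view* of $f$ is the list of the residual arcs that lie on a shortest path between some two nodes of $G_f$, together with their costs. It determines all distances and all shortest paths in $G_f$.

A *direct algorithm* is given $G$, $u$ and $b$, and starts from $f=0$. It chooses each augmentation from these data, the views so far and, if it is randomized, its random bits. It stops when all imbalances are zero. Only augmentations are counted; shortest path computations and all other work are unlimited. The algorithm of [5] is direct on our networks if ties between shortest paths are broken by a fixed order.

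Our first lemma is the standard fact behind shortest path augmentation (see [1]).

**Lemma 1.** *Let $f'$ be obtained from a proper pseudoflow $f$ by an augmentation. Then*

$$d_f(v)\le c(a)+d_f(w)\quad\text{for every arc }a=(v,w)\text{ of }G_{f'}.\tag{1}$$

*Moreover, $f'$ is proper and $d_{f'}\ge d_f$.*

**Proof.** The inequality holds on the arcs of $G_f$. Every new residual arc is the reverse of an arc of $P$ and satisfies it with equality. A cycle containing a new arc has finite $d_f$ at all of its nodes, so it is not negative. Summing (1) along a path to $t$ gives $d_{f'}\ge d_f$. □

Since the costs are nonnegative, it follows that $d_f\ge0$ throughout a run.

Our networks contain a *return arc* $(t,v)$, of cost $0$ and infinite capacity, for every $v\neq t$. No path to $t$ uses a return arc, so return arcs never carry flow. Their purpose is to keep expensive arcs out of the view. Call an arc $a=(v,w)\in E$ *hidden* if $c(a)>d_f(v)$.

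**Lemma 2.** *Let $f$ be proper, with $d_f\ge0$, in a network with return arcs. Hidden arcs carry no flow. Suppose that we delete some hidden arcs, or add arcs $(v,w)$ with zero flow and cost greater than $d_f(v)$. Then $f$ remains proper, and $d_f$ and the view do not change.*

**Proof.** Flow on a hidden arc $a=(v,w)$ would give $d_f(w)\le d_f(v)-c(a)<0$. A hidden arc lies on no shortest path to $t$, so deleting hidden arcs preserves $d_f$. After the deletion, every node $w$ can still be reached from $v$ by a walk of length $d_f(v)$, which goes to $t$ and then, if $w\ne t$, takes a return arc. Hence adding longer arcs from $v$ to $w$ creates no negative cycle and no new shortest path. □

A *bundle* consists of two nodes, its *ends*, and $2M$ parallel arcs from one end to the other. These arcs have capacity $1$ and distinct positive costs. Let $v$ and $w$ be the ends, in either order. An arc of the bundle is *open from $v$ to $w$* if its residual capacity in that direction is $1$. The bundle is *closed from $v$ to $w$* if none of its arcs has positive residual capacity in that direction.

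**Lemma 3.** *For a proper pseudoflow, at least $M$ arcs of each bundle are open in the same direction. An arc that is open from $v$ to $w$ remains so until an augmenting path traverses it from $v$ to $w$.*

**Proof.** Two free arcs in a bundle would give a negative cycle. Hence at least $2M-1$ arcs are open in one direction or the other. An open arc is not free and is residual in only one direction. □

## 3. The adversary

Suppose that a node $x$ with a large excess has an uncapacitated arc to one end of a bundle, and that the other end has a cheap arc to $t$. Then $x$ stays near $t$, and its expensive arcs stay hidden, until the bundle is closed. At that point our adversary gives $x$ two children, each able to take about half of its flow, and attaches each child to a bundle in the same way.

There are $O(R)$ bundles, each with $\Theta(m/R)$ arcs. To reuse them, the adversary periodically connects the larger half of the tree to $t$. This gives away half of the remaining supply, but wastes $\Omega(m)$ augmentations.

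Let $R=\lfloor\gamma\min\{L,m^{1/5}\}\rfloor$, where $\gamma>0$ is a small absolute constant, and suppose that $R\ge1$. Put

$$q=2R^2+1,\qquad M=\lfloor m/(12R)\rfloor,\qquad\Lambda=(4M+1)^{3R},$$

$$u_j=m2^{2R-j}+1\quad(0\le j\le2R).$$

Note that $u_j<2u_{j+1}$. The nodes are the sink $t$, the ends of $3R$ bundles, and $q$ *tree nodes*, one of which is $s$. The supply is $u_0$. The following arcs have their costs *declared* from the start.

- The arcs of bundle $i$, for $0\le i<3R$, have costs $j(4M+1)^i$, $j=1,\dots,2M$.
- Each node $v\ne t$ has a return arc, and a *stub* $(v,t)$ of capacity $1$ and cost $0$.

The following arcs are initially *undeclared*.

- Each tree node $x$ has an uncapacitated *exit* $(x,t)$.
- For each tree node $x$ and each bundle end $w$, there is an uncapacitated *link* $(x,w)$ and a *drain* $(w,t)$ of capacity $2M+1$. Both belong to $x$.
- For each ordered pair of distinct tree nodes and each $1\le j\le2R$, there is a *branch arc* of capacity $u_j$ from the first node to the second.

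There are $O(R^2)$ nodes, at most $m/2$ bundle arcs, and $O(R^5)$ other arcs. Since $m\le n^2$, we can fix $\gamma$ so that the network has at most $n$ nodes and $m$ arcs, $u_0\le B$, and

$$M\ge4q(q+1).\tag{2}$$

The adversary computes each view in the network of declared arcs. It keeps the distances to $t$ from the latest view as labels $d(v)$. When it declares an exit $(x,t)$, it gives it the cost $d(x)+1$. When it declares any other arc $(v,w)$, the cost is the least multiple of $\Lambda$ that is at least $d(v)+2$.

The adversary grows a binary tree whose root $s$ has depth $0$. Each node of the tree is *live* or *dead*. A node $x$ is *installed* as follows. It becomes live and takes a bundle that no other live node holds. Using Lemma 3, we name the ends $v(x)$ and $w(x)$ so that a set $A(x)$ of $M$ arcs is open from $v(x)$ to $w(x)$. We then declare the link $(x,v(x))$ and the drain $(w(x),t)$ that belong to $x$.

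```
Adversary
begin
    set d(v) ← 0 for all v; install s; set r ← s;
    repeat
        show the view of f and set d ← d_f;
        let the algorithm make one augmentation;
        while the bundle of some live leaf x is closed from v(x) to w(x) do begin
            let j be the depth of x;
            make two unused tree nodes the children of x;
            for each child y, declare the branch arc (x,y) of capacity u_{j+1}
                and install y;
            if r has 2R proper descendants then begin {pruning}
                choose a child of r whose subtree has at least R nodes;
                make all nodes of this subtree dead and declare their exits;
                set r ← the other child of r;
                if this is the R-th pruning then STOP;
            end;
        end;
    until at least R²M/4 augmentations have been made;
end.
```

The live nodes are $r$, its ancestors and its descendants. Before the last pruning, $r$ has depth less than $R$ and at most $2R$ proper descendants, so its subtree has height at most $R$. Hence at most $3R$ nodes are live, and all depths are less than $2R$. At most $2R$ nodes are added for each pruning. Thus there are enough bundles, branch arcs and tree nodes.

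We shall use the following consequence of the installation rule twice:

$$\text{if $x$ is live, every declared link into $w(x)$ comes from a node that died before $x$ was installed.}\tag{3}$$

**Lemma 4.** *Whenever a view is shown, $f$ is proper in the network of declared arcs and all distances $d_f(v)$ are finite. The labels never decrease.*

**Proof.** We use induction on the number of views. The old labels $d$ are finite and nonnegative. They satisfy (1) on the residual arcs declared earlier, by Lemma 1 or, at the start, trivially. They also satisfy it on each newly declared arc $(v,w)$, whose cost exceeds $d(v)$. Hence $f$ is proper and $d_f\ge d$.

We claim that the drain of a live node $x$ is not saturated. Write $w=w(x)$. The bundle brings at most $2M$ units into $w$. If the drain were saturated, some link $(z,w)$ would therefore carry flow. By (3), $z$ was dead when $x$ was installed. Let $\bar d$ be the labels at that moment.

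The exit of $z$ costs at most $\bar d(z)+1$. We also have $\bar d(z)\le c(z,w)+\bar d(w)$. Indeed, either the uncapacitated link was present when $\bar d$ was computed, or its cost exceeds $\bar d(z)$. The drain costs at least $\bar d(w)+2$. Hence the reversed drain, the reversed link and the exit form a negative cycle $t\to w\to z\to t$. This proves the claim.

Now every dead node reaches $t$ by its exit. A live leaf reaches $t$ by its link, its bundle, which is not closed, and its drain. A live inner node of depth $j$ sends out at most $u_j<2u_{j+1}$ units, so it has a residual arc to one of its children. Hence all nodes of the tree, including $s$, reach $t$ in $G_f$.

Any other node $v\ne t$ reaches $t$ by its stub unless the stub is saturated. In that case, flow decomposition gives a path with positive flow from $s$ to $v$, because no node outside $t$ has a deficit and no flow leaves $t$. Then $v$ reaches $s$ in $G_f$, and hence reaches $t$. □

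**Lemma 5.** *The algorithm cannot finish before the adversary stops. When the adversary stops, the undeclared arcs can be given costs for which every view that was shown is correct.*

**Proof.** The dead subtrees are rooted at distinct depths between $1$ and $R$, and flow enters each only by the branch arc to its root. Hence the exits carry at most

$$\sum_{j=1}^R u_j=m4^R-m2^R+R$$

units. The declared drains and the stubs carry at most $q(2M+2)+6R\le mR+6R$ units. Since $mR+7R\le2mR\le m2^R$, the sink receives at most $m4^R<u_0$ units.

Give each undeclared arc a cost larger than every label that has occurred. The resulting problem is feasible because the exit of $s$ is uncapacitated. Labels never decrease, so an arc that was undeclared at the time of a view has a final cost greater than the distance of its tail in that view. By Lemma 2, adding all such arcs leaves the view unchanged. □

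It remains to show that a single path cannot help to close many bundles.

**Lemma 6.** *If $R$ prunings take place, then the algorithm has made at least $R^2M/4$ augmentations.*

**Proof.** Call a bundle arc *exceptional* if, in some view, it is traversed by a shortest path from a dead node to $t$. We first count these arcs.

All costs are integers. After a node $z$ dies, its label is therefore the cost of its exit or one less. So the length of a shortest path from a dead node to $t$ takes at most $2q$ values. The cost of its last arc takes at most $q+1$ values modulo $\Lambda$. Each of its other arcs is a bundle arc or has a cost divisible by $\Lambda$. Hence the total cost of its bundle arcs takes at most $2q(q+1)$ values modulo $\Lambda$.

A path traverses at most one arc of each bundle. This total is thus $\sum_i j_i(4M+1)^i$ with $|j_i|\le2M$, and its residue modulo $\Lambda$ determines all the $j_i$. By (2), each bundle has at most $2q(q+1)\le M/2$ exceptional arcs.

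Let $x$ be an inner node of the final tree, and let $a\in A(x)$ be an arc that is not exceptional. By Lemma 3, some augmenting path traversed $a$ from $v(x)$ to $w(x)$ while $x$ was a live leaf. Charge the pair $(x,a)$ to that augmentation.

After reaching $w(x)$, the path either goes directly to $t$ or takes a reversed link. By (3), that link leads to a dead node. Every later bundle arc on the path is therefore exceptional. Since a bundle has at most one live holder, no augmentation is charged twice.

At least $R^2$ nodes die, and the root does not. The tree therefore has at least $R^2/2$ inner nodes, and each gives at least $M/2$ charges. □

By Lemmas 5 and 6, there is a fixed network on which the algorithm makes at least $R^2M/4=\Omega(mR)$ augmentations. If $R=0$, we use instead $m$ parallel arcs of capacity $1$ from $s$ to $t$ and a supply of $m$, which requires $m$ augmentations. Together with the upper bound of [5], this proves our main result.

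**Theorem 1.** *Let $2\le n\le m\le n^2$ and $B\ge4m$, and allow parallel arcs. Every deterministic direct algorithm makes $\Omega(m\min\{L,m^{1/5}\})$ augmentations in the worst case. If $L\le m^{1/5}$, the least worst-case number of augmentations of such an algorithm is $\Theta(m\log(B/m))$.*

## 4. Randomized algorithms

Against a randomized algorithm the costs must be chosen in advance. We replace the tree by $R$ stages. In each stage the flow is divided among $k$ nodes, of which only one, chosen at random, leads to the next stage.

Redefine $R=\lfloor\gamma\min\{L/\log_2L,\sqrt n\}\rfloor$. As before, we may assume that $R\ge1$. Put

$$k=2R,\qquad M=\lfloor m/(4k)\rfloor,\qquad H=2M+2,\qquad Z=R(RH+1)+1,$$

$$u_j=mk^{R+1-j}+1\quad(0\le j\le R).$$

The nodes are $t$, the *hubs* $y_1=s,y_2,\dots,y_{R+1}$, the nodes $x_{ij}$ for $1\le i\le k$ and $1\le j\le R$, and the ends of $k$ bundles. The supply is $u_0$. The arcs of each bundle have costs $1,\dots,2M$. There are return arcs, and an uncapacitated arc $(y_{R+1},t)$ of cost $0$. For each pair $i,j$ there are also:

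- an arc $(y_j,x_{ij})$ of capacity $u_j$ and cost $0$;
- a stub $(x_{ij},t)$ of capacity $1$ and cost $0$;
- a drain from each end of bundle $i$ to $t$, of capacity $2M+1$ and cost $(j-1)H$;
- four uncapacitated arcs leaving $x_{ij}$, namely a link to each end of bundle $i$, an exit to $t$, and a *forward arc* to $y_{j+1}$.

For small $\gamma$, we have $M\ge1$ and $u_0\le B$, and there are at most $n$ nodes and $m$ arcs.

Only the costs of the last four arcs are random. All of the following choices are uniform and independent.

- For each $i,j$, choose an end $v_{ij}$ of bundle $i$, and call the other end $w_{ij}$. The link from $x_{ij}$ to $v_{ij}$ costs $1$, and the link to $w_{ij}$ costs $Z$.
- For each $j$, choose an index $i_j\in\{1,\dots,k\}$. If $i=i_j$, the forward arc of $x_{ij}$ costs $jH+1$ and its exit costs $Z$. Otherwise $x_{ij}$ is a *decoy*, whose exit costs $jH$ and whose forward arc costs $Z$.

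Fix the random bits of the algorithm. We may assume that it finishes for every choice of costs. Let $f_\tau$ be the pseudoflow after $\tau$ augmentations. Put $T_1=0$, and for $j\ge2$ let $T_j$ be the first time at which flow enters $y_j$. *Stage $j$* consists of the times $T_j\le\tau<T_{j+1}$ and the augmentations applied at those times.

**Lemma 7.** *Arcs of cost $Z$ are always hidden, and the algorithm does not finish before time $T_{R+1}$. Before time $T_j$, no flow leaves any $x_{ih}$ with $h\ge j$. The pseudoflows $f_0,\dots,f_{T_j}$ do not depend on the random choices for stages $j,\dots,R$.*

**Proof.** A decoy $x_{ij}$ has distance at most $jH$, so its forward arc is hidden and carries no flow. Hence $y_j$ sends out at most $u_{j-1}<ku_j$ units, and some arc $(y_j,x_{ij})$ is residual. Downward induction on $j$ now shows that every $x_{ij}$ has distance at most $R(RH+1)<Z$.

If no flow enters $y_{R+1}$, then flow reaches $t$ only through the exits of decoys, the drains and the stubs. Its amount is at most

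$$(k-1)\sum_{j=1}^Ru_j+2kR(2M+1)+kR\le mk^{R+1}-mk+8kRM<u_0,$$

because $8kRM\le2mR=mk$.

Before time $T_j$, no flow enters $y_j$. As there are no deficits, no flow leaves any $x_{ih}$ with $h\ge j$. These nodes have distance $0$ through their stubs, so their links, exits and forward arcs are hidden for every choice of costs. By Lemma 2, the views before time $T_j$ do not depend on those choices. □

Call bundle $i$ *good* for stage $j$ if $i\notin\{i_1,\dots,i_{j-1}\}$ and at least $M$ of its arcs are open from $v_{ij}$ to $w_{ij}$ at time $T_j$. Call it *cleared* if it is closed from $v_{ij}$ to $w_{ij}$ at some time of stage $j$. By Lemma 7, if bundle $i$ is good, then during stage $j$ every link into $w_{ij}$ that carries flow comes from a decoy $x_{ih}$ with $h<j$.

**Lemma 8.** *At every time of stage $j$ at which a good bundle $i$ is not closed from $v_{ij}$ to $w_{ij}$, we have $d_f(x_{ij})<jH$. Stage $j$ has at least $M$ augmentations for each good bundle that is cleared.*

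**Proof.** Suppose that the drain of cost $(j-1)H$ at $w_{ij}$ were saturated. Then a link from a decoy $x_{ih}$ with $h<j$ would carry flow into $w_{ij}$. The residual cycle $t\to w_{ij}\to x_{ih}\to t$ would have cost $-(j-1)H-1+hH<0$. So this drain is not saturated, and

$$d_f(x_{ij})\le1+2M+(j-1)H<jH.$$

Now let $h<j$. At time $T_{h+1}$ there is positive flow on a path of cost $hH+1$ from $y_h$ to $y_{h+1}$. By Lemma 1, $d_f(y_h)\ge hH+1$ from then on. A decoy $x_{ih}$ has distance at most $hH$, so during stage $j$ no shortest path to $t$ goes from it back to $y_h$.

Consider an augmenting path of stage $j$ that traverses a good bundle from $v_{ij}$ to $w_{ij}$. It next goes to $t$, or to a decoy $x_{ih}$ and then directly to $t$. In either case it traverses no further bundle. The second statement now follows from Lemma 3. □

**Lemma 9.** *The expected number of good bundles cleared in stage $j$ is at least $k/32$.*

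**Proof.** Let $g$ be the number of good bundles. Given the choices for the earlier stages, $f_{T_j}$ is fixed. At least $k/2$ indices lie outside $\{i_1,\dots,i_{j-1}\}$, and by Lemma 3 each is good with probability at least $1/2$. Hence $\mathbb E[g]\ge k/4$.

Fix all choices except $i_j$. This fixes the set of good bundles. Let *run $i$* be the run with $i_j=i$. If $i$ is good, then run $i$ clears bundle $i$, because otherwise Lemma 8 would keep the forward arc of $x_{ij}$ hidden and the stage could not end.

Let $i$ and $i'$ be distinct good indices. The costs in the two runs differ only on the exits and forward arcs of $x_{ij}$ and $x_{i'j}$, and all of these costs are at least $jH$. By Lemmas 2 and 8, the runs coincide up to and including the first pseudoflow of the stage at which one of the two bundles is cleared. Hence run $i$ clears bundle $i'$, or run $i'$ clears bundle $i$.

The $k$ runs therefore clear at least $g+\binom g2\ge g^2/2$ good bundles in total. The expectation is at least $\mathbb E[g^2]/(2k)\ge k/32$. □

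By Lemmas 8 and 9, the expected number of augmentations is at least $RMk/32=\Omega(mR)$. This holds for every setting of the algorithm's random bits. Averaging over these bits, we find one cost vector for which the same bound holds in expectation.

**Theorem 2.** *Let $2\le n\le m\le n^2$ and $B\ge4m$, and allow parallel arcs. Every randomized direct algorithm makes $\Omega(m\min\{L/\log L,\sqrt n\})$ augmentations in expectation on some network. In particular, any bound for a direct algorithm that is independent of $B$ is $\Omega(m\sqrt n)$.*

## 5. Known costs

Both lower bounds come from what the algorithm cannot see. The first two properties of a direct algorithm are by themselves no obstacle.

**Theorem 3.** *Every feasible problem with one source, one sink and nonnegative costs can be solved by a sequence of at most $m$ augmentations, chosen with knowledge of the costs.*

**Proof.** Let $f^*$ be an acyclic optimal flow. Choose $p$ with $p(t)=0$ and $p(v)\le c(a)+p(w)$ for every arc $a=(v,w)$ of $G_{f^*}$. We maintain $f(a)\in\{0,f^*(a)\}$, and call $a$ *missing* if $f(a)<f^*(a)$. Each augmentation fills one missing arc whose tail has no missing arc entering it. This creates no deficit. It also ensures that every missing arc extends to a path of missing arcs to $t$. We must find such an arc at the start of a shortest path.

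Put $\phi=p-d_f$. A missing arc $a=(v,w)$ satisfies

$$d_f(v)-d_f(w)\le c(a)\le p(v)-p(w).$$

Thus $\phi(v)\ge\phi(w)$, and equality implies $d_f(v)=c(a)+d_f(w)$. Let $\mu$ be the largest value of $\phi$ at the tail of a missing arc. Then $\mu\ge\phi(t)=0$.

If $\mu=0$, let $Q$ be the path consisting of $t$ alone. Otherwise take a shortest path to $t$ from a tail with $\phi=\mu$, and let $Q$ be the part that starts at its last node with $\phi\ge\mu$. Since $\phi$ decreases along the first arc of $Q$, that arc is not in $G_{f^*}$. It is therefore missing, and its tail has $\phi=\mu$.

In either case, extend $Q$ backward along missing arcs as far as possible. All added nodes have $\phi=\mu$, the nodes of $Q$ after the first have $\phi<\mu$, and $f^*$ is acyclic. The result is therefore a simple shortest path to $t$, and its first arc is the one required. □

Our lower bounds count augmenting paths. They do not apply to algorithms that push along a whole shortest-path tree in one step, create deficits, or temporarily ignore arcs of small capacity. Two questions about direct algorithms remain open. We do not know whether randomization can save the factor $\log L$ that separates Theorems 1 and 2. Nor do we know whether the bound $\Omega(m\sqrt n)$ is tight when the supply is unrestricted.

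## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice-Hall, Englewood Cliffs, NJ, 1993.

[2] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, C. Rösner, Smoothed analysis of the successive shortest path algorithm, SIAM J. Comput. 44 (2015) 1798–1819.

[3] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, Proc. 63rd IEEE Symp. on Foundations of Computer Science, 2022, pp. 612–623.

[4] J. Edmonds, R.M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, J. ACM 19 (1972) 248–264.

[5] D. Goldfarb, Z. Jin, A new scaling algorithm for the minimum cost network flow problem, Oper. Res. Lett. 25 (1999) 205–211.

[6] J.B. Orlin, A faster strongly polynomial minimum cost flow algorithm, Oper. Res. 41 (1993) 338–350.

[7] C.H. Papadimitriou, M. Yannakakis, Shortest paths without a map, Theoret. Comput. Sci. 84 (1991) 127–150.

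[8] A.C. Yao, Probabilistic computations: toward a unified measure of complexity, Proc. 18th IEEE Symp. on Foundations of Computer Science, 1977, pp. 222–227.

[9] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, Math. Programming 5 (1973) 255–266.

[10] Maximum flow and minimum-cost flow in near-linear time, preprint, arXiv:2612.21496, 2026.
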